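# On the absence of false minima in the identification of high-order output error models

Claude

*Autonomous unpublished manuscript*

**Abstract:** With a coloured input, the output error criterion can have false local minima even when the plant belongs to the model set. This paper shows that, for any ARMA input without zeros on the unit circle, they disappear once the plant has enough damped poles. Let the model have $n$ poles and $m\ge n-1$ zeros, and let the input filter have degree $d$ and zeros of modulus at most $s<1$. If the plant poles satisfy $\sum_i(1-|\lambda_i|)\ge \frac{64d}{1-s}\log\frac4{1-s}$, then every stable stationary point of the asymptotic criterion is a global minimum or a strict saddle. A bounded deficit of zeros can also be accommodated. No positive real condition and no extra poles are needed. For $m\ge n-1$ and plant poles in a fixed disc of radius less than one, an input free of false minima then matches the D-optimal experiment with a relative excess of power $O(\log n/n)$. For a family of all-pole plants, in contrast, every ARMA input free of false minima has exponentially large worst-case variance.

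**Keywords:** System identification, output error models, local minima, experiment design, Hankel operators.

## 1. INTRODUCTION

Output error models are fitted by local search on a non-convex criterion, and the search may stop at a minimum that is not the global one. Whether such false minima exist depends on the input spectrum. Since the spectrum also determines the accuracy of the estimate, it is natural to ask whether one experiment can serve both purposes.

The classical results about the whole stability region restrict the order or the input. Models with one pole have no false minima, but coloured inputs create them already with two poles [Söderström, 1975]. For white noise, a model with $n$ poles and $m$ zeros has none if $m\ge n-1$ [Söderström and Stoica, 1982], and even if $m\ge n-2$ [Nayeri, 1988]. With fewer zeros, white noise can fail [Fan and Nayeri, 1989]. Related results are discussed by Zou and Heath [2009] and Simpson and Diehl [2026].

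A second approach restricts the region of search. Eckhard and Bazanella [2011] showed that the steepest descent converges on a ball around the true parameter where the ratio $T$ between the plant and model denominators is strictly positive real (SPR). They proposed an experiment design that excludes the frequencies where this condition fails. The idea was developed by Eckhard et al. [2013, 2017], and a similar condition underlies the polynomial-time guarantees of Hardt et al. [2018]. Each pole contributes to the phase of $T$, so the condition becomes harder to meet as the order grows.

This work has two goals. The first is to show that high order in fact helps. For a fixed ARMA input, a fixed bound on $n-m$ and plant poles in a fixed disc of radius less than one, there is no false minimum in the stability region when $n$ is large. We know of no earlier result of this kind for general ARMA inputs. The proof compares two requirements on $T$. A false minimum must be stationary, which forces the variation of $|T|$ to be exponential in the order. It must also have no negative curvature, which bounds that variation independently of the order.

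The second goal is to determine what convergence costs in experiment design. At high order the cost vanishes when $m\ge n-1$, while it can be exponential for all-pole models. All results concern the asymptotic criterion. The constants are conservative: the orders they require are typically in the hundreds or thousands.

Section 2 fixes the notation. Section 3 proves the convergence results and Section 4 applies them to experiment design. Section 5 gives an example in which false saddle points persist at arbitrarily high order, and Section 6 concludes.

## 2. PRELIMINARIES

The data come from a stable system $y(t)=G_0(q)u(t)+e(t)$, where $e$ is white noise independent of $u$. The model is

$$G(q,\theta)=q^{-n_k}\frac{b_0+\dots+b_mq^{-m}}{1+f_1q^{-1}+\dots+f_nq^{-n}},\qquad m\ge0,\ n\ge1.$$

Let $\mathcal P_i$ denote the real polynomials of degree at most $i$, with $\mathcal P_{-1}=\{0\}$. Put $A=z^n+f_1z^{n-1}+\dots+f_n$ and $B=b_0z^m+\dots+b_m$. The model differs from $B/A$ by a fixed power of $q$, which does not affect the criterion. We therefore write $\theta=(A,B)$ and $G=B/A$. The stability region $\Gamma$ consists of the $\theta$ for which all zeros of $A$ lie in $|z|<1$.

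Throughout, the plant belongs to the model set: $G_0=B_0/A_0$ with $\theta_*=(A_0,B_0)\in\Gamma$. The zeros of $A_0$ are $\lambda_1,\dots,\lambda_n$. After subtracting the noise variance, the asymptotic criterion is

$$J(\theta)=\|G_0-G\|_\Phi^2,\qquad \langle f,g\rangle_\Phi=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{j\omega})\overline{g(e^{j\omega})}\,\Phi(\omega)\,d\omega ,$$

where $\Phi$ is the input spectrum.

**Assumption 1.** $\Phi$ is a positive multiple of $|D_u/C|^2$, where $D_u$ and $C$ are real and monic of degree $d$. The zeros of $C$ lie in $|z|<1$ and those of $D_u$ lie in $|z|\le s<1$.

In Section 3 we take the multiple to be one. Define

$$\nu=\max(m-n+1,0),\quad \delta=\max(n-m-1,0),\quad k=d+\delta,\quad D=z^\delta D_u .$$

**Definition 1.** The *total damping* is $\Lambda=\nu+\sum_{i=1}^n(1-|\lambda_i|)$.

**Definition 2.** A point $\theta\in\Gamma$ is a *false second-order point* if $G\ne G_0$, $\nabla J(\theta)=0$ and $\nabla^2J(\theta)\succeq0$. The criterion is *benign* if there is no such point.

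For a benign criterion every local minimum is global, and every other stationary point has a direction of negative curvature.

For a polynomial $X$ of nominal degree $i$, let $X^\#(z)=z^iX(1/z)$. If $X$ is monic with zeros in $|z|<1$, then $\beta_X=X/X^\#$ is a Blaschke product. The ratio of denominators, in the variable $z=q^{-1}$, is

$$T(z)=A_0^\#(z)/A^\#(z).$$

We write $\oint f$ for $\frac1{2\pi j}\int_{|z|=1}f(z)\,dz$. A real rational function $f$ without poles on the circle has a real symmetric Hankel matrix $H_f=(\oint fz^{a+b})_{a,b\ge0}$. It represents the form $w\mapsto\oint fw^2$ on the Hardy space $H^2$ with real coefficients, and $\|H_f\|\le\|f\|_\infty$. Two classical facts will be used.

* **AAK theorem** [Adamjan et al., 1971; Peller, 2003, Ch. 4]. Let $\sigma_0\ge\sigma_1\ge\dots$ be the singular values of $H_f$. For each $g$ there is a rational $F$ with at most $g$ poles in the disc such that $\|f-F\|_\infty=\sigma_g$. This best approximation is unique, so it has real coefficients.
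* **Kronecker and Hermite–Hurwitz theorems** [Gantmacher, 1959, Ch. XV]. The rank of $H_f$ is the number of poles of $f$ in the disc. Its signature is the number of jumps of $f$ from $-\infty$ to $+\infty$ along $(-1,1)$, minus the number of opposite jumps.

## 3. CONVERGENCE OF THE ALGORITHM

Assumption 1 holds throughout this section. Write

$$E=G_0-G=\frac N{AA_0},\qquad N=B_0A-BA_0\in\mathcal P_{m+n}.$$

For a direction $v=(\dot A,\dot B)\in\mathcal P_{n-1}\times\mathcal P_m$, put $G_v=(\dot BA-B\dot A)/A^2$ and $x_v=\dot A/A$. Differentiation gives $\nabla J\cdot v=-2\langle E,G_v\rangle_\Phi$ and

$$\tfrac12\nabla^2J(v,v')=\langle G_v,G_{v'}\rangle_\Phi+\langle E,G_vx_{v'}+G_{v'}x_v\rangle_\Phi.\tag{1}$$

The first lemma is a weighted form of the interpolation conditions of $H^2$ approximation [Meier and Luenberger, 1967]. It allows pole-zero cancellations in the model.

**Lemma 1.** At a false second-order point, $k\ge1$ and there are $R,Y\in\mathcal P_{k-1}$, with $R\ne0$, such that

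$$DD^\#N=(A^\#)^2C^\#R+z^\nu AA_0CY,\tag{2}$$

$$DD^\#N^\#=z^\nu A^2CR^\#+A^\#A_0^\#C^\#Y^\#.\tag{3}$$

Conversely, any $\theta\in\Gamma$ that satisfies (2) with $R,Y\in\mathcal P_{k-1}$ is stationary.

**Proof:** We first show that

$$\langle E,M/A^2\rangle_\Phi=0\qquad\forall M\in\mathcal P_{m+n}.\tag{4}$$

Let $L$ be the monic greatest common divisor of $A$ and $B$, of degree $l$, and write $A=LA_1$, $B=LB_1$. By the Bézout identity, the polynomials $\dot BA-B\dot A$ fill $L\mathcal P_{m+n-l}$. Stationarity therefore gives (4) on this subspace.

For $X\in\mathcal P_{l-1}$, the direction $v=(A_1X,B_1X)$ has $G_v=0$, so $\nabla^2J(v,v)=0$. As the Hessian is semidefinite, $\nabla^2J(v,\cdot)=0$. Since $x_v=X/L$, formula (1) gives (4) on $X\mathcal P_{m+n-l}$. These subspaces, together with $L\mathcal P_{m+n-l}$, span $\mathcal P_{m+n}$.

On the circle $\Phi=z^{-\delta}DD^\#/(CC^\#)$. Using $n-m-1=\delta-\nu$, the left side of (4) equals

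$$\oint\frac{DD^\#NM^\#}{P_1P_2},\qquad P_1=z^\nu AA_0C,\quad P_2=(A^\#)^2C^\#.$$

All zeros of $P_1$ are inside the circle and all zeros of $P_2$ are outside. Hence $DD^\#N=P_2R+P_1Y$ with $\deg R<\deg P_1$, and the integral reduces to $\oint RM^\#/P_1$. It vanishes for all $M$ exactly when

$$\deg R\le\deg P_1-(m+n)-2=k-1.$$

This also proves the converse statement. Since $2k+m+n=\deg P_1+k-1$, we get $\deg Y\le k-1$, which gives (2). Reflecting (2) with nominal degree $2k+m+n$ gives (3).

If $R=0$, then (3) shows that $D$ divides $Y^\#$. Thus $Y=0$ and $N=0$, which is excluded. In particular $k\ge1$. ∎

We now use the curvature. A Hankel-type term in the Hessian is familiar in unweighted $H^2$ approximation, where it serves to prove that critical points are minima [Baratchart and Yattselev, 2009]. Hankel methods are also central in Regalia [1995]. Here that term is used to produce negative curvature, in the spirit of the strict saddle analyses of Ge et al. [2017].

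**Lemma 2.** Let $\theta$ be a false second-order point and let $\kappa=2k-1$. There are a real monic $W$ with zeros in $|z|<1$ and $\deg W\le\kappa$, and a choice of sign in

$$\Theta=\pm\beta_W\beta_{A_0}/\beta_A,$$

such that $H_\Theta$ has at most $\kappa$ eigenvalues below $-1/2$.

**Proof:** By reflecting the zeros of $RD$ that lie in the open disc, we obtain $\Pi\in\mathcal P_\kappa$ without zeros there and with $\Pi\Pi^\#=RR^\#DD^\#$. Then $\Pi^\#/\Pi=\pm\beta_W$ with $\deg W\le\kappa$, and this defines $\Theta$.

The kernel of $H_\Theta$ contains $\beta_AH^2$. The eigenvectors with nonzero eigenvalue therefore lie in its orthogonal complement $\mathcal K=\mathcal P_{n-1}/A^\#$, which has dimension $n$. So we may assume $n>\kappa$.

For $V\in\mathcal P_{n-2k}$ set

$$M=A^\#C^\#RV,\qquad w=\Pi V/A^\#\in\mathcal K.$$

Note that $\deg M\le2n-1-\delta\le m+n$. Define $\dot A\in\mathcal P_{n-1}$ by

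$$A^\#\dot A\equiv DD^\#A_0V\pmod A.\tag{5}$$

Modulo $A$, equation (2) reads $-DD^\#A_0B\equiv(A^\#)^2C^\#R$. Hence $-B\dot A\equiv M$, and $\dot B=(M+B\dot A)/A$ belongs to $\mathcal P_m$. The direction $v=(\dot A,\dot B)$ has $G_v=M/A^2$. Comparing moduli on the circle gives $\|G_v\|_\Phi=\|w\|_2$.

For the second term of (1), equation (3) gives

$$\langle E,G_vx_v\rangle_\Phi=\oint\frac{DD^\#N^\#M\dot A}{z^\nu CC^\#A^\#A_0^\#A^3}
=\oint\frac{R^\#M\dot A}{C^\#A^\#A_0^\#A}+\oint\frac{Y^\#M\dot A}{z^\nu CA^3}.$$

The last integrand has all its poles in the disc and is $O(z^{-3})$ at infinity, so its integral is zero. The other integral depends on $\dot A$ only modulo $A$. By (5) it equals

$$\oint\frac{RR^\#DD^\#A_0V^2}{A^\#A_0^\#A}=\oint\Theta w^2.$$

Therefore

$$0\le\tfrac12\nabla^2J(v,v)=\|w\|_2^2+2\oint\Theta w^2 .$$

These $w$ form a subspace of codimension $\kappa$ in $\mathcal K$, and the claim follows. ∎

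The next theorem shows that $T$ is, in essence, a product of boundedly many SPR factors. Its bound involves neither the order nor the location of any pole.

**Theorem 3.** At a false second-order point, for every $0<t<1$,

$$\frac{\max_{|z|\le t}|T(z)|}{\min_{|z|\le t}|T(z)|}\le\sqrt3\left(\frac{1+t}{1-t}\right)^{12k-1}.\tag{6}$$

**Proof:** *Approximation.* Let $g$ be the number of eigenvalues of $H_\Theta$ of modulus greater than $1/2$. The AAK theorem gives a real rational $F$, with $g'\le g$ poles in the disc, such that $\|\Theta-F\|_\infty\le1/2$. Since $|\Theta|=1$ on the circle, there we have

$$\tfrac12\le|F|\le\tfrac32,\qquad \Re(F/\Theta)\ge\tfrac12 .\tag{7}$$

Thus $F$ has the winding number of $\Theta$, which is $\deg W$. It therefore has $g'+\deg W$ zeros in the disc.

*Pairing poles with zeros.* By Lemma 2, at least $g-\kappa$ eigenvalues of $H_\Theta$ exceed $1/2$. Since $\|H_\Theta-H_F\|\le1/2$, the form $H_F$ is positive definite on the span of their eigenvectors. It has rank $g'$, so its signature satisfies

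$$I\ge2(g-\kappa)-g'\ge g'-2\kappa .$$

Call a pole in $(-1,1)$ positive if $F$ jumps from $-\infty$ to $+\infty$ there, and negative if it makes the opposite jump. By the Hermite–Hurwitz theorem, at least $I-1$ of the intervals between consecutive positive poles contain no negative pole. In such an interval $F$ runs from $+\infty$ to $-\infty$ without changing sign at a pole, so it has a zero $y_i$. Pair this zero with the left endpoint $x_i$. At most $2\kappa+1$ poles and $2\kappa+1+\deg W$ zeros remain unpaired.

The intervals $[x_i,y_i]$ are disjoint and contained in $(-1,1)$. For non-real $z$ with $|z|\le1$, the function $x\mapsto\arg(1-xz)$ is strictly monotone on $(-1,1)$, with total variation at most $\pi/2$. Hence

$$f_1(z)=\prod_i\frac{1-y_iz}{1-x_iz}$$

has positive real part in the closed disc.

*Factorization.* Let $Z$ and $P$ be the monic polynomials whose roots are the zeros and the poles of $F$ in the disc. Then $F=\pm O\beta_Z/\beta_P$, where $O$ is analytic and zero-free in the closed disc and $O(0)>0$. By (7), $1/2\le|O|\le3/2$ there.

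Put $U=TW^\#P^\#/Z^\#$. This function is analytic in the closed disc, with $U(0)=1$. On the circle $\beta_X=z^{\deg X}\overline{X^\#}/X^\#$, so

$$|U|^2F/\Theta=\pm OU^2 .$$

By (7), the right side has positive real part on the circle, and hence in the disc. Evaluation at zero shows that the sign is positive. So $f_0=OU^2$ has positive real part, and

$$|T|=|f_0/O|^{1/2}\,|f_1|\,|f_2|.$$

Here $f_2$ collects $W^\#$ and the unpaired roots. It is a product of at most $6\kappa+2=12k-4$ factors $(1-az)^{\pm1}$ with $|a|<1$.

Let $h=(1+t)/(1-t)$. On $|z|\le t$, the ratio of largest to smallest modulus is at most $h$ for each factor of $f_2$, and at most $3$ for $O$. By the Schwarz lemma it is at most $h^2$ for $f_0$ and for $f_1$. For $T$ it is therefore at most $\sqrt3\,h\cdot h^2\cdot h^{12k-4}$. ∎

The main result follows by confronting this bound with the stationarity equations.

**Theorem 4.** Under Assumption 1, the criterion is benign in each of the following cases.

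(a) The total damping satisfies

$$\Lambda\ge\frac{64\,k}{1-s}\log\frac4{1-s}.\tag{8}$$

(b) The orders satisfy $m\ge n-1$, and

$$\frac{\max\Phi-\min\Phi}{\max\Phi+\min\Phi}\le\left(\frac{1-s}4\right)^{8d}.\tag{9}$$

**Proof:** Suppose that $\theta$ is a false second-order point. Reducing (2) and (3) modulo $D$ gives

$$R\equiv-z^\nu\beta_A\beta_{A_0}\beta_C\,T\,Y,\qquad Y^\#\equiv-z^\nu\beta_A^2\beta_C\,T^{-1}R^\#,\tag{10}$$

as congruences between functions analytic in the closed disc.

If $\delta>0$, put $\chi=1$. If $\delta=0$, let $\chi$ be the left side of (9), and replace $\beta_C$ in (10) by the congruent function

$$\beta_C-c\,DD^\#/(C^\#)^2,\qquad c=2/(\max\Phi+\min\Phi).$$

On the circle this equals $\beta_C(1-c\Phi)$. In both cases the factor has modulus at most $\chi\le1$ in the disc.

For $X\in\mathcal P_{k-1}$ define $\|X\|_D=\|X/D\|_2$, and note that $\|X^\#\|_D=\|X\|_D$. Let $t=(1+s)/2$. We claim that if $X,X'\in\mathcal P_{k-1}$ and $X\equiv fX'\pmod D$, with $f$ analytic in the closed disc, then

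$$\|X\|_D\le\frac{2\cdot3^k}{1-s}\,\max_{|z|=t}|f|\;\|X'\|_D.\tag{11}$$

Indeed, $X/D$ is the part with negative powers in the Laurent series of $(f/\beta_D)(X'/D^\#)$. The second factor lies in $H^2$ and has norm $\|X'\|_D$, so only the negative powers of $f/\beta_D$ contribute. On $|z|=t$, each factor of $\beta_D$ has modulus at least

$$\frac{t-s}{1-ts}=\frac1{2+s}\ge\frac13.$$

The coefficient of $z^{-i}$ in $f/\beta_D$ is thus at most $t^i3^k\max_{|z|=t}|f|$ in modulus. Summing over $i\ge1$ proves (11).

For $|z|=t$ and $|\lambda|<1$,

$$1-\left|\frac{z-\lambda}{1-\bar\lambda z}\right|^2\ge\frac{(1-t^2)(1-|\lambda|^2)}{(1+t|\lambda|)^2}\ge(1-t)(1-|\lambda|).$$

Hence $|z^\nu\beta_{A_0}|\le e^{-(1-s)\Lambda/4}$ on that circle.

Now apply (11) to both congruences in (10), cancel $\|R\|_D\neq0$, and use (6). With $\ell=4/(1-s)\ge4$, we have $(1+t)/(1-t)\le\ell$, and we obtain

$$1\le\chi^2e^{-(1-s)\Lambda/4}\;9^k\,\frac{\ell^2}4\,\sqrt3\,\ell^{12k-1}\le\frac14\,\chi^2e^{-(1-s)\Lambda/4}\,\ell^{16k}.$$

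Under (a) or (b) the right side is at most $1/4$, a contradiction. ∎

For white noise and $m\ge n-1$ we have $k=0$, which recovers the absence of false minima shown by Söderström and Stoica [1982]. Case (b) extends it to nearby ARMA spectra, with a tolerance that depends on neither the plant nor its order. Case (a) has the following consequences.

**Corollary 5.** Fix a spectrum that satisfies Assumption 1.

(i) Given $r<1$ and $\delta_0$, there is an $n_0$ such that the criterion is benign whenever $n\ge n_0$, $n-m\le\delta_0$ and all $|\lambda_i|\le r$.

(ii) If $m\ge n-1+\frac{64d}{1-s}\log\frac4{1-s}$, the criterion is benign for every stable plant in the model set.

(iii) Consider an open-loop Box–Jenkins model with a stable and inversely stable noise model $H$ of order $n_H$. Suppose that (8) holds with $k=d+n_H+\delta$. Then $G=G_0$ at every local minimum at which the poles of $H$ lie in $|z|\le s$.

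**Proof:** For (i), use $\Lambda\ge n(1-r)$. For (ii), use $\Lambda\ge\nu$. For (iii), freeze $H$. The plant parameters then locally minimize an output error criterion with spectrum $\Phi/|H|^2$, which satisfies Assumption 1 with degree $d+n_H$. ∎

A descent method could still be trapped at the border of $\Gamma$. The next lemma shows that such a trap would imply a local minimum inside $\Gamma$.

**Lemma 6.** Let $\theta_i\in\Gamma$ and $J(\theta_i)\to c<\infty$. Along a subsequence, $\theta_i$ converges and there are points $\tilde\theta_i\in\Gamma$ with the same limit and with $J(\tilde\theta_i)\le c$. They are joined to $\theta_i$ by paths in $\Gamma$ on which $J\le c+o(1)$. Consequently, every connected component of a sublevel set $\{\theta\in\Gamma:J<c_0\}$ contains a local minimum.

**Proof:** The $A_i$ are bounded. So are the $B_i$, because $\Phi$ is bounded below. Pass to a subsequence with limit $(\bar A,\bar B)$, and write $\bar A=A'L$, where the monic factor $L$ collects the zeros on the circle. Fatou's lemma gives $\|G_0-\bar B/\bar A\|_\Phi^2\le c$, which forces $\bar B=B'L$ for a polynomial $B'$.

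For large $i$ we can factor $A_i=A_i'L_i$ with $A_i'\to A'$ and $L_i\to L$. Take $\tilde\theta_i=(A'L_i,B'L_i)$. To reach it, first move the numerator linearly from $B_i$ to $B'L_i$, and then move $A_i'$ linearly to $A'$. The bound on $J$ follows from convexity in $B$ and continuity in $A'$.

For the last claim, take a minimizing sequence in the component. For large $i$, the point $\tilde\theta_i$ lies in this open set and attains the infimum. ∎

Consider now the steepest descent with a random perturbation, a standard device [Solis and Wets, 1981]. Fix any $\varepsilon>0$ and repeat two steps.

1. Replace $\theta$ by $\theta-\gamma\nabla J(\theta)$, with any step $\gamma\ge0$ that stays in $\Gamma$ and does not increase $J$.
2. Draw a monic denominator uniformly from the ball of radius $\varepsilon$ around the current one. If it is stable, fit the numerator by least squares, and accept the new model if it lowers $J$.

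**Corollary 7.** Suppose that case (a) or (b) of Theorem 4 holds and that $A_0$ and $B_0$ are coprime. Then every nonempty set $\{\theta\in\Gamma:J<c_0\}$ is connected. From every initial condition in $\Gamma$, the algorithm converges to $\theta_*$ with probability one.

**Proof:** The only local minimum is $\theta_*$, so the first claim follows from Lemma 6.

Consider the countable family of balls of denominators with rational centre and radius. By the conditional Borel–Cantelli lemma, almost surely each of them that lies inside the sampling ball infinitely often is eventually hit. Fix such a realization, and suppose that the cost decreases to $c>0$.

Apply Lemma 6 to the iterates at which step 2 is taken. It gives points of $\Gamma$ with cost at most $c$ arbitrarily near one of their limit points. There is no local minimum of positive cost, so there are also such points with cost below $c$. Hence some ball of the family consists of stable denominators with least squares cost below $c$, and lies inside the sampling ball infinitely often. It is eventually hit, a contradiction.

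Thus $J\to0$. The iterates are bounded, and by Fatou's lemma each limit point satisfies $B/A=G_0$. Coprimeness gives $\theta\to\theta_*$. ∎

No convergence rate is claimed, and the corollary does not cover the steepest descent without step 2.

## 4. EXPERIMENT DESIGN

A common convex parametrization of the input spectrum is [Jansson and Hjalmarsson, 2005]

$$\Phi(z)=1+\sum_{i=1}^dc_i(z^i+z^{-i}),\qquad z=e^{j\omega},\tag{12}$$

normalized here to unit power. At high order, a lower bound on the spectrum is a sufficient convergence constraint. It is convex and does not involve $\theta_*$.

**Corollary 8.** Given $d$, $\eta>0$, $r<1$ and $\delta_0$, there is an $n_0$ with the following property. Every spectrum (12) with $\Phi\ge\eta$ gives a benign criterion whenever $n\ge n_0$, $n-m\le\delta_0$ and all $|\lambda_i|\le r$.

**Proof:** For $0<s\le|z|\le1$,

$$|\Phi(z)-\Phi(z/|z|)|\le\sum_{i=1}^d|c_i|(s^{-i}-s^i).\tag{13}$$

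Positivity of $\Phi$ gives $|c_i|\le1$, so the right side is below $\eta$ for some $s=s(d,\eta)<1$. Then $\Phi$ has no zero in this annulus, and Assumption 1 holds with this $s$ and $C=z^d$. Theorem 4(a) applies for large $n$. ∎

We next compare such inputs with all possible experiments, including multisines. Let $A_0$ and $B_0$ be coprime and let $p=m+n+1$. An input of unit power has an even spectral probability measure $\mu$. Its information matrix is $\mathcal I_\mu=\int\psi\psi^*d\mu$, where $\psi=\nabla G(e^{j\omega},\theta_*)$. The normalized asymptotic variance of the estimated frequency response is

$$K_\mu(\omega)=\psi^*\mathcal I_\mu^{-1}\psi=\sup_f\frac{|f(e^{j\omega})|^2}{\int|f|^2d\mu},\tag{14}$$

where $f$ ranges over the complex span of $\mathcal P_{m+n}/A_0^2$. The supremum serves as the definition when $\mathcal I_\mu$ is singular, and then it is infinite at some frequencies. Otherwise $\int K_\mu\,d\mu=p$. So every experiment has $\sup_\omega K_\mu\ge p$ [Kiefer and Wolfowitz, 1960].

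For white noise and $m\ge n-1$, the variance is [Ninness and Hjalmarsson, 2004]

$$\tau(\omega)=\nu+2\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|e^{j\omega}-\lambda_i|^2}.\tag{15}$$

**Theorem 9.** For each $0<r<1$ there are $n_0$ and $c_r$ with the following property. Let $n\ge n_0$ and $m\ge n-1$, and let the plant be coprime with all $|\lambda_i|\le r$. Put $\epsilon_n=c_r\log n/n$. Then there is a spectrum $\Phi$ of the form (12) such that, for every unit-power $\mu$,

$$\sup_\omega K_\Phi\le(1+\epsilon_n)\sup_\omega K_\mu,\qquad \det\big((1+\epsilon_n)\mathcal I_\Phi\big)\ge\det\mathcal I_\mu .$$

This spectrum gives a benign criterion for every plant in the model set whose poles lie in $|z|\le r$.

**Proof:** The function $\tau/p$ has mean one and is at least $a=(1-r)/(1+r)$. Its Fourier coefficients $c_i=(2/p)\sum_l\lambda_l^i$ satisfy $|c_i|\le r^i$. Let $\Phi$ be its Fourier series truncated at degree $d=\lceil\log n/\log(1/r)\rceil$. Then

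$$|\Phi-\tau/p|\le\frac2{(1-r)n},$$

so $\Phi\ge a/2$ for large $n$.

Choose $s\in(r,1)$, depending only on $r$, such that $\sum_{i\ge1}r^i(s^{-i}-s^i)<a/2$. By (13), Assumption 1 holds. For any plant with poles in $|z|\le r$ we have $\Lambda\ge n(1-r)$, while $k=d=O(\log n)$. Hence (8) holds for large $n$.

If $f$ is as in (14), then $D_uf$ lies in the span of $\mathcal P_{m+n+d}/A_0^2$. Applying (15) with $m+d$ in place of $m$ gives $\Phi K_\Phi\le\tau+d$. Therefore

$$\frac{K_\Phi}p\le1+\frac{|\tau/p-\Phi|+d/p}{\Phi}\le1+\epsilon_n,$$

which proves the first inequality. Also,

$$\operatorname{tr}(\mathcal I_\Phi^{-1}\mathcal I_\mu)=\int K_\Phi\,d\mu\le p(1+\epsilon_n).$$

The second inequality follows from the arithmetic–geometric mean inequality for the eigenvalues of $\mathcal I_\Phi^{-1}\mathcal I_\mu$. ∎

As in any optimal design, the accuracy depends on the nominal poles used to compute $\Phi$. The convergence guarantee depends only on the bound $r$.

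The next theorem shows that some restriction on $n-m$ is necessary.

**Theorem 10.** Fix $0<r<1$. Let $m=0$, let $n\ge4$ be even, and let $G_0=(z^2+r^2)^{-n/2}$. There are $c,\gamma>0$, depending only on $r$, such that every unit-power input whose criterion has connected sublevel sets satisfies

$$K_\mu(\pi/2)\ge c\,e^{\gamma n}.$$

White noise gives $K\le2n(1+r)/(1-r)$ at all frequencies.

**Proof:** Take $A=(z^2+r^2)^{n/2-2}(z-\frac12)^4$. The ratio $A_0/A=(z^2+r^2)^2/(z-\frac12)^4$ does not depend on $n$. Since $(j-\frac12)^4=-\frac7{16}+\frac32j$, its real part is below a negative constant on a small neighbourhood $\Omega$ of $\omega=\pm\pi/2$.

Suppose that $\int\Re(A_0/A)|G_0|^2d\mu<0$. Then, for small $b<0$, the model $b/A$ has lower cost than the zero model. The hyperplane $b=0$ separates it from $\theta_*$, so a sublevel set is disconnected.

The integral is therefore nonnegative. This implies

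$$\int|G_0|^2d\mu\le c^{-1}\int_{\Omega^c}|G_0|^2d\mu$$

with $c=c(r)>0$. Outside $\Omega$ we have $|z^2+r^2|\ge e^\gamma(1-r^2)$ for some $\gamma>0$, and hence $|G_0|^2\le e^{-\gamma n}|G_0(j)|^2$. Taking $f=G_0$ in (14) gives the lower bound.

The bound for white noise follows from (15), because $\mathcal P_n\subset\mathcal P_{2n-1}$. ∎

By Lemma 6, the lower bound applies to every benign ARMA input. In particular, white noise has a false local minimum for these plants when $n$ is large. There $s=0$, $k=n-1$ and $\Lambda=n(1-r)$, so the linear dependence on $k$ in (8) cannot be improved.

## 5. EXAMPLE

This example shows that Theorem 4 cannot be strengthened to exclude all false stationary points. It is therefore out of reach of any argument that, like the SPR condition, proves that the gradient does not vanish.

Let $u(t)=(1-0.49q^{-2})w(t)$ with $w$ white. Then $s=0.7$, $D=z^2-s^2$ and $C=z^2$. Let $n\ge3$ be odd, $m=n-1$ and $A_0=z^n$, so that $k=2$ and $\Lambda=n$.

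### 5.1 A false stationary point

We look for a model with $A=(z-a)^n$ and $s<a<1$. Put

$$U(z)=\frac{(1-az)^{2n}}{z^{n+2}(z-a)^n},$$

and let $U_1,\dots,U_4$ be its values at $s,-s,1/s,-1/s$. Equation (2) defines a polynomial $N\in\mathcal P_{2n-1}$ exactly when $UR+Y$ vanishes at these four points. Up to a nonzero constant, the determinant of this linear system in $R,Y\in\mathcal P_1$ is

$$\Delta(a)=(1+s^2)^2(U_1-U_3)(U_2-U_4)-(1-s^2)^2(U_1-U_4)(U_2-U_3).$$

For $s<a\le1$ we have $U_1<0$ and $U_2,U_3,U_4>0$, with

$$\frac{U_4}{U_2}=s^{n+4}\left(\frac{s+a}{1+as}\right)^{3n}\le s^{n+4}<0.1.\tag{16}$$

As $a\downarrow s$, $U_1\to-\infty$ and $U_3\to0$. By (16) the coefficient of $U_1$ in $\Delta$ has a positive limit, so $\Delta\to-\infty$. At $a=1$ we have $U=(z-1)^n/z^{n+2}$, and

$$\Delta(1)\ge0.99(1-s^2)^2(1+s)^{2n}s^{-n}-(1+s^2)^2(1-s^2)^ns^{-2n-4}.$$

The ratio of the two terms exceeds $0.027\cdot3.96^n>1$. Hence $\Delta(a)=0$ for some $a\in(s,1)$.

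Take a nonzero solution $(R,Y)$ and the corresponding $N$, and solve $N=B_0A-Bz^n$ for $B_0,B\in\mathcal P_{n-1}$. By Lemma 1, the model $(A,B)$ is stationary for the plant $B_0/z^n$.

It remains to check that $R(0)\ne0$. Otherwise $zU(z)$ would agree with an affine function at the four points. That function would be negative at $s$ and positive at $1/s$, hence increasing. Its values at $-1/s$ and $-s$ would then give $U_4>s^2U_2$, contrary to (16). Thus $N(0)\ne0$ and $B_0(0)\ne0$. The model is false, and the plant has order exactly $n$.

### 5.2 The point is a saddle

Here $T=(1-az)^{-n}$. For $t=1/2$, the left side of (6) exceeds $(1.35/0.65)^n$, while the right side is $3^{23.5}$. The inequality fails for $n\ge37$, so for these orders the Hessian has a negative eigenvalue. For all sufficiently large $n$, Theorem 4 gives the same conclusion at every false stationary point.

## 6. CONCLUSION

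For an ARMA input without zeros on the unit circle, the asymptotic output error criterion has no false minima once the total damping exceeds an explicit threshold. The threshold depends only on the input filter and on the deficit of zeros in the model. For high-order plants with $m\ge n-1$ and a fixed stability margin, global convergence can therefore be combined with asymptotically optimal accuracy. For all-pole models it can be exponentially expensive. The best dependence of the threshold on $s$ is left open, as are non-rational spectra and finite data records.
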